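# The Computational Cost of Trust in Deterministic Task Allocation Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-based mechanisms hire agents who may fail, estimate each agent's reliability from the opinions of all the bidders, and keep those opinions honest through payments that depend on success or failure. Finding the efficient allocation is NP-hard, so large markets call for approximation. If bidders report only on themselves, approximation and truthfulness are easy to combine. In this paper we ask whether this is still so once they report on one another.

We show that it is not. Suppose there are $m$ tasks, each bidder offers one publicly known bundle, and every bundle has at most $k$ tasks, apart from one bid for the whole job. With self-reports, a truthful greedy mechanism approximates the expected welfare (value net of cost) within a factor $k$. When trust is a weighted average that gives every opinion positive weight, we prove for each fixed $k\ge3$ that no deterministic, polynomial-time, ex-post incentive compatible mechanism guarantees a factor $m^{k/(k+C)}$, unless NP $\subseteq$ P/poly. Here $C$ is an absolute constant. The bound covers every execution-contingent payment scheme, and a factor $O(m^{1-1/(k-1)})$ is attainable.

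# 1. Introduction

A centre that subcontracts work needs to know both what each contractor's costs are and how likely it is to deliver. Porter, Ronen, Shoham, and Tennenholtz (2008) showed how to elicit both by paying a contractor according to whether it succeeds. Often, however, much of what is known about a contractor is known by other firms in the same trade. Ramchurn, Mezzetti, Giovannucci, Rodriguez-Aguilar, Dash, and Jennings (2009) therefore let every agent rate every other and fused the ratings into a measure of *trust*. Their Generalised Trust-Based Mechanism (GTBM) is incentive compatible, efficient and individually rational.

The GTBM requires the exact solution of an NP-hard hypergraph matching problem, and its authors proposed approximate mechanisms as a next step. There is reason to be hopeful. If each agent offers a single bundle, then after the ratings have been fused the centre faces ordinary weighted set packing, exactly as it does with self-reports. In the self-report case, a greedy algorithm can be made truthful. With trust, the designer also has a great deal of freedom, since any agent can be rewarded or fined for the performance of any other. This suggests the following question: *does letting bidders rate their rivals make truthful approximation harder, even though the optimisation problem is unchanged?*

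We find that it does, by a polynomial factor. A bidder who can disparage its rivals must be given a stake in their success. This stake fixes a rate of exchange between the bidder's cost and its opinion of a rival. When one rival bids for the whole job, these rates force the mechanism to behave, on a small region of reports, like an exact optimiser over a large family of matchings. We show that every family that large is hard to optimise over.

Our contributions, for bidders with one public bundle each and trust given by a weighted average, are as follows.

1. We prove a structural result for deterministic, incentive compatible approximation mechanisms in a market with a bid for the whole job and positive trust weights (Proposition 3). It assumes neither individual rationality, nor any bound on payments, nor any particular form of payment.

2. We deduce that, unless NP $\subseteq$ P/poly, the best deterministic polynomial-time ratio is $m^{1-\Theta(1/k)}$ when all other bundles have at most $k\ge3$ tasks (Propositions 2 and 5). With self-reports, ratio $k$ is attainable. The lower bound holds for any positive weights of polynomial bit length, so even exponentially small weights on rivals' opinions suffice.

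3. For bundles of unrestricted size, where self-reports allow ratio $\sqrt m$, we rule out $m^{1-\varepsilon}$ under the same assumptions (Corollary 1). Simply hiring the best single bidder gives ratio $m$.

All ratios are multiplicative and must hold at every profile of types, including those with very thin profit margins.

Section 2 reviews related work. Section 3 gives the model and the attainable ratios. Section 4 proves the structural result, and Section 5 derives the lower bounds. Section 6 discusses their scope, and Appendix A proves a combinatorial statement used in Section 5.

# 2. Related Work

Work on execution uncertainty has concentrated on exact efficiency. Beyond the two papers above, Zhao, Ramchurn, and Jennings (2015) showed that the trust-based payments are ex-post truthful exactly when valuations and trust are multilinear. Their result concerns one payment scheme, whereas we must exclude all of them. For this we use the convexity of truthful utilities, which is familiar from auctions and scoring rules (Frongillo & Kash, 2012). For general interdependent values, Loiseau, Mauras, and Xu (2026) prove that finding the best deterministic single-item auction is NP-hard. There the difficulty lies in designing a rule from a table of values, and payments cannot depend on execution.

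With private values, single-minded bidders are the standard case in which truthfulness and approximation go together (Lehmann, O'Callaghan, & Shoham, 2002; Mu'alem & Nisan, 2008). The other general method is to optimise exactly over a restricted range and use VCG payments (Nisan & Ronen, 2007). Daniely, Schapira, and Shahaf (2015) proved that this method cannot give ratio $m^{1-\varepsilon}$ for single-minded bidders unless NP $\subseteq$ P/poly. That is the closest result to ours. With private values it cannot extend to all mechanisms, because the greedy mechanism beats it. We show that with trust the same bound applies to every deterministic mechanism, even when bundles are public.

Finally, lower bounds for all truthful mechanisms are known for richer private valuations. Papadimitriou, Schapira, and Singer (2008) treat public projects by first showing, in the manner of Roberts (1979), that a mechanism must optimise over a range, and then showing that large ranges are hard. We follow this two-step plan, although both of our steps need different arguments. Dobzinski (2011), Dobzinski and Vondrák (2012), and Daniely et al. (2015) instead hide a hard problem in one bidder's combinatorial valuation. Our agents have no such valuation. Each has a single cost, and is affected by the hiring of others only through payments that the designer chooses.

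# 3. Approximate Task Allocation

We first describe the model and recall why self-reports cause no difficulty. We then show that the greedy rule fails under trust, and give a mechanism that survives.

## 3.1 The Setting

A *market* consists of a set $\mathcal T$ of $m$ tasks and a set $\mathcal I$ of agents. Agent $j$ offers a non-empty bundle $S_j\subseteq\mathcal T$, whose completion is worth $v_j>0$ to the centre. There are trust weights $w_{ij}\ge0$ with $\sum_i w_{ij}=1$ for each $j$. All of this is public.

The private type $\theta_i$ of agent $i$ consists of a cost $c_i\ge0$ and an opinion $\eta_i^j\in[0,1]$ of every agent $j$, itself included. The probability of success and the *surplus* of $j$ are

$$p_j=\sum_{i\in\mathcal I}w_{ij}\eta_i^j,\qquad s_j=v_jp_j-c_j .$$

Weights that do not depend on $j$ give the weighted-sum trust function of Ramchurn et al. (2009). The case $w_{jj}=1$ is that of *self-reports*.

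An *allocation* is a set $K$ of *hired* agents with disjoint bundles. Its *welfare* is $\sum_{j\in K}s_j$. A hired agent $j$ incurs its cost and, independently of the others, completes its bundle with probability $p_j$. Otherwise it delivers nothing. The outcomes $\kappa\in\{0,1\}^K$ are observed. A deterministic mechanism maps reports $\hat\theta$ to an allocation $K(\hat\theta)$ and to arbitrary real payments $r_i(\hat\theta,\kappa)$. An agent's utility is its expected payment minus any cost incurred.

**Definition 1.** *A mechanism is (ex-post) **incentive compatible** if, at every profile of types, each agent maximises its utility by reporting truthfully when the others do so.*

**Definition 2.** *A mechanism has **ratio** $\alpha\ge1$ if, at every truthfully reported profile, its welfare is at least $1/\alpha$ times the maximum. It is **polynomial-time** if, on rational inputs, its allocation can be computed in time polynomial in the length of the market and the reports.*

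The empty allocation is feasible, so a mechanism with a finite ratio never produces negative welfare.

**Definition 3.** *In a **$k$-market**, every bundle has at most $k$ tasks, except that one agent, the **prime contractor**, may offer all of $\mathcal T$.*

When $\theta_{-i}$ is fixed, each report by $i$ selects a *contract*, namely an allocation $K$ and a payment schedule. We use the following fact throughout.

> (★) The expected payment under a contract depends on $i$'s true type only through its opinions of the members of $K$, and is affine in each of them. Hence, in an incentive compatible mechanism, two types of $i$ that lead to the same $K$ and hold the same opinions of its members receive the same expected payment.

The second sentence holds because otherwise one type would imitate the other.

## 3.2 Allocation with Self-Reports

The *greedy rule* scans the agents other than the prime contractor in decreasing order of reported surplus, breaking ties by index. It hires each one whose surplus is positive and whose bundle is still free. If the prime contractor's surplus exceeds the resulting total, the prime contractor is hired instead. The next statement combines the ideas of Lehmann et al. (2002) and Porter et al. (2008).

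**Proposition 1.** *With self-reports, there are deterministic, polynomial-time, incentive compatible mechanisms with ratio $k$ on $k$-markets and ratio $\sqrt m$ on all markets.*

*Proof.* Each agent picked by the scan blocks at most $k$ later members of an optimal allocation, none of larger surplus. This gives ratio $k$. If a hired agent raises its reported surplus, the allocation is unchanged. Hence $j$ is hired above some threshold $z_j$ and not below it, and $z_j$ does not depend on $j$'s report. Pay a hired agent $v_j\kappa_j-z_j$, and pay the others nothing. Being hired is then worth $s_j-z_j$, so truthful reporting is optimal. For general markets, scan all agents in order of $s_j/\sqrt{|S_j|}$, which has ratio $\sqrt m$ (Lehmann et al., 2002), and pay in the same way. □

## 3.3 Allocation with Reports about Rivals

### 3.3.1 Failure of the Greedy Rule

**Example 1.** *Three tasks $T_1,T_2,T_3$ are worth 100 each. Agents 1, 2 and 3 offer $\{T_1\}$, $\{T_1,T_2\}$ and $\{T_2,T_3\}$, at costs 20, 70 and $c\in\{80,90\}$. All weights are $1/3$. All opinions are $1/2$, except for agent 3's opinion $h$ of agent 1.*

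At $h=1/2$, agents 1 and 2 both have surplus 30, while agent 3 has surplus 20 or 10. The greedy rule therefore hires $\{1,3\}$ if $h>1/2$ and $\{2\}$ if $h<1/2$.

Suppose some payments made this rule incentive compatible, and let $U(h,c)$ be agent 3's utility. By (★), $U(h,80)-U(h,90)$ equals 10 for $h>1/2$ and 0 for $h<1/2$. But $U(\cdot,c)$ is a maximum of affine functions, so it is convex and hence continuous at $1/2$. Thus no such payments exist.

### 3.3.2 Restricting the Range of the GTBM

The GTBM payments remain valid if the centre optimises over a fixed subfamily of allocations. We obtain a tractable subfamily by merging tasks at random, in the spirit of the bundling method of Holzman, Kfir-Dahav, Monderer, and Tennenholtz (2004).

**Proposition 2.** *For fixed $k\ge3$ and arbitrary weights, there is a deterministic, polynomial-time, incentive compatible mechanism with ratio $O(m^{1-1/(k-1)})$ on $k$-markets. There are also such mechanisms with ratio 1 on 2-markets and ratio $m$ on all markets.*

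*Proof.* Maximise reported welfare over a family of allocations that depends only on the market, and pay

$$r_i=\sum_{j\in K}v_j\kappa_j-\sum_{j\in K\setminus\{i\}}\hat c_j. \tag{1}$$

When the others are truthful, $i$'s utility is the true welfare of $K$, so the mechanism is incentive compatible. Allocations with at most one agent give ratio $m$. On 2-markets we can optimise over all allocations by maximum-weight matching in a graph.

For $k\ge3$, pad each bundle other than the prime contractor's to exactly $k$ tasks, using dummy tasks private to that bundle. Let $R$ be the least power of two with $R^{k-1}\ge8m$. Take a $2k$-wise independent family of maps $f$ from tasks to $[R]=\{1,\dots,R\}$, of polynomial size. Allow the prime contractor alone, and allow every allocation for which, under some $f$, the sets $f(S_j)$ are disjoint and have at most two elements each. For each $f$, finding the best such allocation is a graph matching problem.

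Consider an optimal allocation without the prime contractor, and a random $f$. Call a member *eligible* if its first $k-1$ tasks have the same image, which has probability $R^{2-k}$. Given that $j$ is eligible, its image meets that of another eligible member with probability at most $m\cdot R^{2-k}\cdot4/R\le1/2$. The eligible members with no such collision form an allowed allocation. The ratio is therefore at most $2R^{k-2}$. □

# 4. The Structure of Arbitrary Trust-Based Mechanisms

We now show that any deterministic mechanism must conceal a range of the kind just used. Fix $k\ge3$ and an integer $q\ge10$. The market $\mathcal M_q$ has tasks $[k]\times[q]$, each worth 1, so $m=kq$ and $v_j=|S_j|$. It has a prime contractor $g$ and a set $E=[q]^k$ of $n=q^k$ *small bidders*. Bidder $e\in E$ offers $\{(1,e_1),\dots,(k,e_k)\}$. We call an allocation within $E$ a *matching*, and call it *perfect* if it has size $q$.

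Throughout this section all weights are positive, and we fix a deterministic, incentive compatible mechanism for $\mathcal M_q$ with ratio $\alpha\le n$.

## 4.1 Trading Cost against Opinion

Let $\omega=\min_{i,j}v_jw_{ij}$ and $\Lambda=\omega/(4n)$. For $x\in\mathbb R^E$ write $\sigma(x)=\sum_ix_i$. Let $\mathbf 1_A$ be the indicator vector of $A\subseteq E$, with $\mathbf 1_i=\mathbf 1_{\{i\}}$ and $\mathbf 1=\mathbf 1_E$. Define

$$X=\{x\in\mathbb R^E:\|x\|_\infty<\Lambda/n^2,\ \sigma(x)>0\},\qquad Y=\big([0,\Lambda]\cup\{-\omega/2\}\big)^E .$$

For $x\in X$ and $y\in Y$, the profile $(x,y)$ is given by

$$\eta_i^g=\frac12+\frac{x_i}{v_gw_{ig}},\qquad c_i=\frac{v_i}2-y_i\quad(i\in E),\qquad c_g=\frac{v_g}2,$$

with all other opinions equal to $1/2$. Thus bidder $i$ controls $x_i$ and $y_i$, its surplus is $y_i$, and the prime contractor's surplus is $\sigma(x)$.

A bidder with $y_j=-\omega/2$ is *withdrawn*. Bidder $i$ *vetoes* $j$ by setting $\eta_i^j=0$, which lowers $s_j$ by at least $\omega/2$. A withdrawn or vetoed bidder is never hired, because any matching containing it has welfare at most $n\Lambda-\omega/2<0$. Let $(x,y)^l$ be the profile obtained from $(x,y)$ when $l\in E$ vetoes every other small bidder. Profiles of the form $(x,y)$ or $(x,y)^l$ are *admissible*.

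The first lemma measures the stake that each small bidder must hold in the prime contractor.

**Lemma 1.** *For each admissible $\theta$ and $i\in E$ there is a number $b_i(\theta)$, depending only on $\theta_{-i}$ and $x_i$, with the following properties.*

*(a) The quotient $b_i(\theta)/\sigma(x)$ lies in $[1/\alpha,\alpha]$ and is non-decreasing in $x_i$. In particular, raising $x_i$ by $d$ raises $b_i$ by at least $d/\alpha$.*

*(b) At $(x,y)^i$, agent $g$ is hired if $y_i<b_i(x,y)$, and is not hired if $y_i>b_i(x,y)$.*

*(c) Let $\theta$ and $\theta'$ be admissible and differ only in $(x_i,y_i)$. If $g$ is hired at $\theta$ but not at $\theta'$, then*

$$b_i(\theta')-b_i(\theta)\le\begin{cases}y_i'-y_i&\text{if $i$ is hired at }\theta',\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

*Proof.* Fix $\theta_{-i}$. For $z\le\Lambda$ and $|s|<\Lambda/n$, the *test type* $(z,s)$ of $i$ vetoes every other small bidder, has $\eta_i^i=1/2$, and has cost and opinion of $g$ chosen so that $s_i=z$ and $s_g=s$. This type exists, because $v_ip_i\ge\omega/2>\Lambda$ and the required $x_i$ satisfies $|x_i|<2\Lambda/n<\omega/2$. Its allocation is $\emptyset$, $\{i\}$ or $\{g\}$.

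If $z,s<0$, the allocation is $\emptyset$. By (★), all contracts for $\emptyset$ pay the same amount. Subtract this amount from all of $i$'s payments.

By (★), all test types that lead to $\{i\}$ have utility $z+z_0$, for a single constant $z_0$. When $s<0$, the allocation is $\{i\}$ for $z>0$ and $\emptyset$ for $z<0$. Incentive compatibility then forces $z_0=0$.

When $z<0<s$, the allocation is $\{g\}$. Let $b(s)$ be the resulting utility, and put $b_i(\theta)=b(\sigma(x))$. By (★), *every* type of $i$ for which $s_g=s$ has utility at least $b(s)$, with equality if $g$ is hired.

A test type with $s>0$ cannot lead to $\emptyset$, and it can secure either $z$ or $b(s)$. So it leads to $\{g\}$ if $z<b(s)$, and to $\{i\}$ if $z>b(s)$. This proves (b).

The ratio forces $\{g\}$ when $z<s/\alpha$, and forces $\{i\}$ when $\alpha s<z\le\Lambda$. Since $\alpha s<\Lambda$, we get $s/\alpha\le b(s)\le\alpha s$. Next, the value of the contract for $\{g\}$ selected at $s>0$ is an affine function $\phi$ of the true $s_g$. We have $\phi(s)=b(s)$, and $\phi\le0$ at negative arguments, so $\phi(0)\le0$. For $s'>s$ it follows that $b(s')\ge\phi(s')\ge b(s)s'/s$. This proves (a).

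For (c), type $\theta_i$ has utility $b_i(\theta)$, and type $\theta_i'$ has utility at least $b_i(\theta')$. The contract of $\theta_i'$ does not hire $g$, so it gives both types the same expected payment. Their costs satisfy $c_i-c_i'=y_i'-y_i$. Since $\theta_i$ does not gain by imitating $\theta_i'$, we obtain (2). □

Inequality (2) gives two rules for a *move*, in which one bidder $i$ changes $(x_i,y_i)$.

- **Rule 1.** If $g$ is hired, and the rise in $b_i$ is positive and exceeds the rise in $y_i$, then $g$ is hired after the move.
- **Rule 2.** If $i$ is hired, and the rise in $y_i$ exceeds the rise in $b_i$, then $g$ is not hired after the move.

**Lemma 2.** *Let $x,x'\in X$ with $x'\ge x$, and let $y,y'\in Y$.*

*(a) Suppose $y'\le y$, and $x_j'>x_j$ whenever $y_j'\ne y_j$. If $g$ is hired at $(x,y)$, then it is hired at $(x',y')$.*

*(b) If $x_j'>x_j$ for all $j\ne i$, then $b_i(x',y')\ge b_i(x,y)$.*

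*Proof.* For (a), move the bidders one at a time and apply Lemma 1(a) and Rule 1.

For (b), Lemma 1(a) lets us assume $x_i'=x_i$. Since $b_i$ does not depend on $y_i$, we may set $y_i=y_i'=z$ for any $z$ with $0\le z<b_i(x,y)$. Then $g$ is hired at $(x,y)^i$. Move each $j\ne i$ in turn to $(x_j',y_j')$. Bidder $j$ is vetoed and so is never hired, and $b_j$ strictly rises. By (2), $g$ remains hired. Hence $g$ is hired at $(x',y')^i$, which gives $z\le b_i(x',y')$. □

By Lemma 2(b), the limit

$$b_i^-(x)=\lim_{\tau\downarrow0}b_i(x-\tau\mathbf 1,y)$$

exists and does not depend on $y$. It too rises by at least $d/\alpha$ when $x_i$ rises by $d$.

## 4.2 Critical Sets

To avoid any assumption about ties, we say that $g$ *prevails* at $(x,y)$ if it is hired at $(x-\tau\mathbf 1,y)$ for some $\tau>0$ with $x-\tau\mathbf 1\in X$. By Lemma 2(a), it is then hired for every smaller $\tau\ge0$. Write $y|K$ for the vector obtained from $y$ by withdrawing all bidders outside $K$, and $K-j$ for $K\setminus\{j\}$.

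**Definition 4.** *A set $K\subseteq E$ is **critical** at $(x,y)$ if $g$ does not prevail at $(x,y|K)$, but prevails at $(x,y|K-j)$ for every $j\in K$.*

If $g$ is not hired at $(x,y)$, then a critical set exists: take a minimal $K$ such that $g$ does not prevail at $(x,y|K)$.

**Lemma 3.** *Let $K$ be critical at $(x,y)$.*

*(a) Every member of $K$ is hired at $(x-\tau\mathbf 1,y|K)$ for all small $\tau>0$. In particular, $K$ is a matching and has no withdrawn member.*

*(b) Let $i\in K$ and $d>0$, with $x'=x+d\mathbf 1_i\in X$. Put $\Gamma=b_i^-(x')-b_i^-(x)$, and suppose $y_i+\Gamma<\Lambda$. Then, for all small $\gamma>0$, the set $K$ is critical at $(x',y')$, where $y'=y+(\Gamma+\gamma)\mathbf 1_i$.*

*Proof.* Choose $\tau_0>0$ such that $g$ is hired at $(x-2\tau_0\mathbf 1,y|K-j)$ for all $j\in K$. Let $0<\tau<\tau_0$.

(a) Agent $g$ is hired at $\theta=(x-\tau\mathbf 1-\tau\mathbf 1_j,\,y|K-j)$, but not at $\theta'=(x-\tau\mathbf 1,\,y|K)$. These profiles differ by a move of $j$ that raises $b_j$. By (2), $j$ is hired at $\theta'$.

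(b) Take $\gamma<\tau_0/\alpha$ with $y_i'\le\Lambda$. By (a), $i$ is hired at $(x-\tau\mathbf 1,y|K)$. The move to $(x'-\tau\mathbf 1,y'|K)$ raises $y_i$ by $\Gamma+\gamma$, while the rise in $b_i$ tends to $\Gamma$ as $\tau\downarrow0$. By Rule 2, $g$ does not prevail at $(x',y'|K)$.

Now let $j\in K-i$. Agent $g$ is hired at $(x-\tau_0\mathbf 1_i-\tau\mathbf 1,\,y|K-j)$. Under the move to $(x'-\tau\mathbf 1,\,y'|K-j)$, the rise in $b_i$ tends to

$$b_i^-(x')-b_i^-(x-\tau_0\mathbf 1_i)\ge\Gamma+\tau_0/\alpha>\Gamma+\gamma .$$

By Rule 1, $g$ prevails at $(x',y'|K-j)$. For $j=i$, the same conclusion follows from Lemma 2(a). □

Thus a coalition that defeats the prime contractor at small surpluses must also defeat it at suitably enlarged ones. To use this, we need to control the increments $\Gamma$.

## 4.3 Fixing the Rates of Exchange

Put $\epsilon=n^{-5}$. A *window* is a cube $Q(a,r)=\{x:\|x-a\|_\infty\le r\}$ with $r>0$ and $\sigma(a)=0$, contained in $\{\|x\|_\infty<\Lambda/n^2\}$. It is *flat* if there are numbers $\rho_i\in[1/\alpha,\alpha]$ such that

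$$\big|b_i(x,y)/\rho_i-\sigma(x)\big|\le\epsilon r\qquad\text{for all }i\in E,\ x\in Q(a,r)\cap X,\ y\in Y. \tag{3}$$

**Lemma 4.** *Every window of radius $r$ contains a flat window of radius at least $2^{-n^9}r$.*

*Proof.* Given $Q(a,r)$, let $\rho_i$ be the supremum of $b_i(x,y)/\sigma(x)$ over $x\in Q(a,r)\cap X$ and $y\in Y$. If $Q(a,r/(4n))$ is flat with these numbers, stop. Otherwise put $\delta=\epsilon r/(4n)$. There are then $i$, $y$ and $x\in Q(a,r/(4n))\cap X$ with $b_i(x,y)<\rho_i(\sigma(x)-\delta)$. Note that $\delta<\sigma(x)\le r/4$.

Let $r'=\delta/(6n)$. Set $a_j'=x_j-2r'$ for $j\ne i$, and choose $a_i'$ so that $\sigma(a')=0$. Every $x'\in Q(a',r')$ satisfies

$$x_j-3r'\le x_j'<x_j\quad(j\ne i),\qquad x_i-\sigma(x)\le x_i'\le x_i .$$

Hence $Q(a',r')\subseteq Q(a,r)$. For $x'\in Q(a',r')\cap X$, let $x''$ be $x'$ with its $i$th coordinate raised to $x_i$. By Lemmas 1(a) and 2(b), for every $y'$,

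$$\frac{b_i(x',y')}{\sigma(x')}\le\frac{b_i(x'',y')}{\sigma(x'')}\le\frac{b_i(x,y)}{\sigma(x)-\delta/2}\le\rho_i\Big(1-\frac{\delta}{2\sigma(x)}\Big)\le\rho_i\Big(1-\frac\epsilon{2n}\Big).$$

Repeat with $Q(a',r')$. No supremum increases, and their product stays in $[\alpha^{-n},\alpha^n]$. So there are at most $4n^7\ln\alpha$ repetitions, each of which divides the radius by $24n^7$. □

In a flat window, the prime contractor can be defeated only by a matching of comparable weighted surplus.

**Lemma 5.** *Let $Q(a,r)$ be flat, let $x\in Q(a,r/(2n))\cap X$, and let $K$ be critical at $(x,y)$. Then*

$$\sum_{j\in K}y_j/\rho_j\ge\sigma(x)-3n\epsilon r .$$

*Proof.* Suppose not. For small $\tau>0$, the point

$$x^0=x-\tau\mathbf 1-\sum_{j\in K}(y_j/\rho_j+3\epsilon r)\mathbf 1_j$$

has $\sigma(x^0)>0$. It lies in $Q(a,r)$, since the total decrease is less than $\sigma(x)\le r/2$. At $(x^0,0|K)$ only $\{g\}$ has positive welfare, so $g$ is hired. Move each $j\in K$ in turn to $(x_j-\tau,y_j)$. By (3), $b_j$ rises by at least $y_j+\rho_j\epsilon r$, so Rule 1 keeps $g$ hired. Hence $g$ prevails at $(x,y|K)$, a contradiction. □

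## 4.4 Extracting a Range

For a window $Q$ of radius $r$, let $\mathcal R(Q)$ consist of all subsets of sets $K$ that are critical at some $(x,y)$ with $x\in Q\cap X$ and $y_j\le r/\alpha$ for all $j\in K$. If $Q'\subseteq Q$, then $\mathcal R(Q')\subseteq\mathcal R(Q)$. Put

$$t=\Big\lceil\frac{q}{32\alpha(1+2\log_2\alpha)}\Big\rceil, \tag{4}$$

and let $\mathcal R_t(Q)$ be the set of members of size $t$.

**Lemma 6.** *For every window $Q$, every perfect matching contains a member of $\mathcal R_t(Q)$.*

*Proof.* By Lemma 4 we may assume that $Q=Q(a,r)$ is flat. Within the perfect matching, choose a set $M$ of at least $q/(1+2\log_2\alpha)$ bidders whose $\rho_j$ lie in one interval $[\rho,2\rho]$. Let $u=24n\epsilon r\rho$, so that $2u\le r/\alpha$. Give each member of $M$ surplus $u$, withdraw the other bidders, and take $x=a+\tau\mathbf 1$. For small $\tau>0$, the ratio prevents $g$ from being hired.

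We now *promote* members of $M$ one at a time, keeping $g$ unhired. Promoting $j$ raises $y_j$ to $2u$ and raises $x_j$ by $6n\epsilon r$. Hence $x$ stays in $Q(a,r/(2n))$.

Suppose $N<|M|/(2\alpha)$ bidders have been promoted. The hired matching has welfare at least $|M|u/\alpha>2uN$, so it contains an unpromoted bidder $j$. Promote $j$. By (3), $b_j$ rises by at most $2\rho(6n+2)\epsilon r<u$. By Rule 2, $g$ is still not hired.

We finish with $N\ge|M|/(2\alpha)$, so $N\ge1$, and with $\sigma(x)\ge6n\epsilon rN$. Some $K\subseteq M$ is critical at the final profile, and it belongs to $\mathcal R(Q)$. Each of its members has $y_j/\rho_j\le48n\epsilon r$. Lemma 5 gives $48|K|\ge6N-3\ge3N$. Therefore $|K|\ge|M|/(32\alpha)$, and so $|K|\ge t$. □

We can now state the structural result. It says that the mechanism can be used to search a large, fixed family of matchings.

**Proposition 3.** *Consider a deterministic, incentive compatible mechanism with ratio $\alpha\le n$ on $\mathcal M_q$ with positive rational weights. There is a family $\mathcal R$ of matchings, closed under subsets, that contains at least a fraction $\frac12\binom qt^{-1}$ of all matchings of size $t$. There is also a randomised test which, given $H\subseteq E$ and an integer $1\le\ell\le q$, calls the allocation rule once and*

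*(i) accepts with probability at least $1/4$ if $H$ contains a member of $\mathcal R$ of size $\ell$;*

*(ii) never accepts if $H$ contains no matching of size $\ell$.*

*The test uses advice that is independent of $H$ and $\ell$. Apart from the call, its running time and advice length are polynomial in the length of the market.*

*Proof.* **The window.** Start with a flat window inside $Q(0,\Lambda/(2n^2))$, given by Lemma 4. If the current flat window $Q=Q(a,r)$ contains a window $Q'$ of radius $\epsilon r$ with $|\mathcal R_t(Q')|<\frac34|\mathcal R_t(Q)|$, apply Lemma 4 to $Q'$ and continue from the result. Since $1\le|\mathcal R_t(Q)|\le2^n$ always holds, this stops within $3n$ rounds. We obtain a flat $Q=Q(a,r)$, with $r\ge2^{-n^{O(1)}}\Lambda$, such that

$$|\mathcal R_t(Q')|\ge\tfrac34|\mathcal R_t(Q)|\qquad\text{for every window }Q'\subseteq Q\text{ of radius }\epsilon r. \tag{5}$$

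**The advice.** Choose rationals of polynomial length with

$$d\in[11n\epsilon r,12n\epsilon r],\quad d_0\in(\epsilon r,2\epsilon r],\quad \frac{y_j^{\rm lo}}{\rho_j}\in[4\epsilon r,5\epsilon r],\quad \frac{y_j^{\rm hi}}{\rho_j}-d\in[4\epsilon r,5\epsilon r].$$

Choose also a rational point $a^*$ of polynomial length with $\sigma(a^*)=0$ and $\|a^*-a\|_\infty\le d$. Let $\Xi_\ell$ be the set of integer vectors with sum $\ell$ whose first $n-1$ coordinates lie in $[4n]$. Every point $x$ used below is within distance $50n^3\epsilon r<r/(2n)$ of $a$, and every surplus is less than $\Lambda$.

**The family.** For $\zeta\in\Xi_0$, put $Q_\zeta=Q(a^*+d\zeta,\epsilon r)$. Let $\mathcal R$ consist of the sets that belong to $\mathcal R(Q_\zeta)$ for at least half of the $\zeta$. This family is closed under subsets. By (5) and Markov's inequality, it contains at least half of $\mathcal R_t(Q)$.

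A random $t$-subset of a uniformly random perfect matching is a uniformly random matching of size $t$. By Lemma 6, it lies in $\mathcal R_t(Q)$ with probability at least $\binom qt^{-1}$. This gives the stated fraction.

**The test.** Draw $\xi$ uniformly from $\Xi_\ell$ and set $x=a^*+d\xi-d_0\mathbf 1$, so that $\sigma(x)\ge\ell d-2n\epsilon r>0$. Set $y_j=y_j^{\rm hi}$ for $j\in H$, and $y_j=y_j^{\rm lo}$ otherwise. Accept if $g$ is not hired at $(x,y)$.

If the test accepts, some matching $K$ is critical at $(x,y)$. Lemma 5 gives

$$|K\cap H|\,d+5n\epsilon r\ge\ell d-5n\epsilon r .$$

Since $d>10n\epsilon r$, we get $|K\cap H|\ge\ell$. This proves (ii).

For (i), let $M\subseteq H$ be a member of $\mathcal R$ of size $\ell$. The vector $\zeta=\xi-\mathbf 1_M$ is uniform on a set of size $|\Xi_0|$ that contains at least three quarters of $\Xi_0$. So, with probability at least $1/4$, we have $\zeta\in\Xi_0$ and $M\in\mathcal R(Q_\zeta)$. In that event, some $K\supseteq M$ is critical at some $(x',y')$ with $x'\in Q_\zeta$ and $y_j'\le\epsilon r/\alpha\le\rho_j\epsilon r$ on $K$.

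Apply Lemma 3(b) with step $d$ to each $j\in M$ in turn. By (3), each application need raise $y_j'$ by at most $\rho_j(d+3\epsilon r)$. Thus $K$ is critical at $(x'+d\mathbf 1_M,y'')$ for some $y''$ with $y''|K\le y$.

Every coordinate of $x$ is strictly smaller than the corresponding coordinate of $x'+d\mathbf 1_M$. If $g$ were hired at $(x,y)$, then Lemma 2(a) would make it prevail at $(x'+d\mathbf 1_M,y''|K)$, contradicting criticality. Hence the test accepts. □

# 5. Complexity Results

An instance $G$ of three-dimensional matching of *size* $\ell$ has three disjoint vertex classes of $\ell$ vertices each. Its edges contain one vertex from each class. We use the following theorem of Petrank (1994).

> There are constants $\Delta\ge1$ and $\varepsilon_0\in(0,1)$ such that, among instances of maximum degree at most $\Delta$, it is NP-hard to distinguish those with a perfect matching from those in which every matching has fewer than $(1-\varepsilon_0)\ell$ edges.

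The family in Proposition 3 is chosen by the mechanism, and it may omit almost all matchings. We must therefore place a hard instance where the family can find its solution, without knowing that solution. This is done by the next statement, which is proved in Appendix A. Put $\beta=\varepsilon_0/(2400\Delta^2)$.

**Proposition 4.** *Fix $k\ge3$ and let $\ell$ be sufficiently large. Suppose $2\ell^9\le t\le q/2$ and $q/t\le\ell^{\beta k}$. Let $\mathcal R$ be a family of matchings in $[q]^k$ that is closed under subsets and contains at least a fraction $\frac12\binom qt^{-1}$ of those of size $t$. Then a randomised procedure, with running time and advice length polynomial in $q$, maps each instance $G$ of size $\ell$ and degree at most $\Delta$ to a set $H\subseteq[q]^k$ such that:*

*(i) if $G$ has a perfect matching, then with probability at least $1/3$ the set $H$ contains a member of $\mathcal R$ of size at least $(1-\varepsilon_0)\ell$;*

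*(ii) no matching in $H$ is larger than the largest matching in $G$.*

*The advice does not depend on $G$.*

Combining the two propositions gives our main result.

**Proposition 5.** *There is an absolute constant $C$ such that the following holds for each fixed $k\ge3$. Unless* NP $\subseteq$ P/poly, *no deterministic, polynomial-time, incentive compatible mechanism has ratio $m^{k/(k+C)}$ on all sufficiently large $k$-markets with positive weights. This remains true if the mechanism need only handle the markets $\mathcal M_q$, with any one choice, for each $q$, of positive rational weights of length polynomial in $q$.*

*Proof.* Let $C=11/\beta$, and suppose such a mechanism exists. For instances of size $\ell$, take $q=\lceil\ell^{10(k+C)/C}\rceil$ and $\alpha=(kq)^{k/(k+C)}$. By (4),

$$t=\ell^{10-o(1)},\qquad q/t=\ell^{10k/C+o(1)} .$$

For large $\ell$, the hypotheses of Propositions 3 and 4 therefore hold.

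Given $G$, construct $H$ by Proposition 4, using the family $\mathcal R$ of Proposition 3. Run the test on $H$ with target size $\lceil(1-\varepsilon_0)\ell\rceil$. If $G$ has a perfect matching, the test accepts with probability at least $1/12$. If every matching in $G$ has fewer than $(1-\varepsilon_0)\ell$ edges, it never accepts.

The running time and advice length are polynomial in $\ell$. Repeating the test and fixing the random bits gives polynomial-size circuits for Petrank's problem. Hence NP $\subseteq$ P/poly. □

Choosing $k$ with $k/(k+C)\ge1-\varepsilon$ gives the counterpart of the ratio $\sqrt m$ in Proposition 1.

**Corollary 1.** *Let $\varepsilon\in(0,1)$. Unless* NP $\subseteq$ P/poly, *no deterministic, polynomial-time, incentive compatible mechanism has ratio $m^{1-\varepsilon}$ on all sufficiently large markets, even when trust is the plain average of all opinions.*

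# 6. Discussion

Whether reliability is self-reported or assessed by rivals makes no difference to the optimisation problem. Nevertheless, unless NP $\subseteq$ P/poly, it changes the best deterministic truthful ratio attainable in polynomial time on $k$-markets from at most $k$ to $m^{1-\Theta(1/k)}$. Up to the constant in the exponent, no payment scheme improves on running the GTBM over a restricted range. We close with the limits of this conclusion.

- **Randomisation.** Determinism is essential. Lavi and Swamy (2011) consider packing programs for which a polynomial-time algorithm always finds an integer solution worth at least $1/k$ of the fractional optimum. They show that any fractional solution, scaled by $1/k$, can then be decomposed efficiently into a lottery over integer solutions. The greedy scan has this property for bundles of size at most $k$: pricing each task at the surplus of the agent hired for it gives a feasible dual solution. Optimising over these lotteries and the prime contractor, with payments (1), gives ratio $k$ and incentive compatibility in expectation. We do not settle the case of lotteries over deterministic incentive compatible mechanisms.

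- **The Prime Contractor.** The proof never uses the prime contractor's own incentive constraints. It does use the fact that one bid conflicts with all the others. We leave open whether the bound holds when every bundle has at most $k$ tasks.

- **Thin Margins.** The profiles in Section 4 have surpluses that may be exponentially small relative to the values of the tasks. The result therefore does not cover mechanisms that are also allowed an additive error.

- **The Exponent.** We have not optimised $C$. For $k=3$, the best ratio lies between a small fixed power of $m$ and $O(\sqrt m)$.

# Appendix A. Embedding Hard Instances in a Dense Family

Here we prove Proposition 4. Step 1 uses the method of reducing correlation by conditioning (Montanari, 2008; Raghavendra & Tan, 2012). Step 3 is an entropy version of dependent random choice (Fox & Sudakov, 2011), similar to arguments used for Sidorenko's conjecture (Li & Szegedy, 2011).

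For a random variable $Z$ taking values in a specified finite set $\Omega$, define its *deficiency* given $W$ by

$$\operatorname{def}(Z\mid W)=\ln|\Omega|-\operatorname{Ent}(Z\mid W),$$

where $\operatorname{Ent}$ is Shannon entropy. Deficiency is non-negative, obeys the chain rule, and does not decrease under further conditioning. We write KL for relative entropy.

**Step 1: a distribution whose samples lie in the family.** List a uniformly random size-$t$ member of $\mathcal R$ in random order. There are at least $(q/2)^{kt}$ ordered matchings of size $t$. For large $\ell$, the list therefore has deficiency at most

$$kt\ln2+\ln2+t\ln(eq/t)\le2\beta kt\ln\ell .$$

Choose $\lfloor k/3\rfloor\ge k/5$ disjoint triples of coordinates. By subadditivity of entropy, the projection $Z_1,\dots,Z_t\in[q]^3$ of the list onto one of these triples has deficiency at most $tD$, where $D=10\beta\ln\ell$. Fix this triple.

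Call a sequence in $[q]^3$ *good* if its entries are the projections of distinct elements of one member of $\mathcal R$. Subsequences and reorderings of good sequences are good.

Let $\delta_j=\operatorname{def}(Z_{j+1}\mid Z_1,\dots,Z_j)$ for $0\le j<t$. By exchangeability, these numbers are non-decreasing. Their sum is at most $tD$ and $t\ge2\ell^9$, so $\delta_{\ell^9}\le2D$. Put $L=\ell^4$. Then some $j\le\ell^9-L$ has $\delta_{j+L}-\delta_j\le2D/\ell^5$.

Given $Z_1,\dots,Z_j$, let $\nu$ be the law of the next entry and $\mu$ the law of the next $L$ entries. Averaging over the prefix,

$$\mathbb E\operatorname{def}(\nu)\le2D,\qquad \mathbb E\,\mathrm{KL}(\mu\,\|\,\nu^L)=\sum_{i=0}^{L-1}(\delta_{j+i}-\delta_j)\le2D/\ell .$$

By Markov's inequality, some prefix gives both $\operatorname{def}(\nu)\le6D$ and $\mathrm{KL}(\mu\|\nu^L)\le6D/\ell\le\ln2$. Since $\mu$ is supported on good sequences, it follows that $\nu^L(\text{good})\ge1/2$. The triple and the table of $\nu$ form the advice. The entries of the table are ratios of integers at most $q^{kt}$, so it has polynomial length.

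**Step 2: short samples are nearly good with very high probability.** Let $F$ be the least number of entries that must be deleted from a sequence to make it good. Changing one entry changes $F$ by at most 1. Under $\nu^L$, McDiarmid's (1989) inequality therefore bounds the probability of a deviation of $u$ from the mean, in either given direction, by $e^{-2u^2/L}$. Since $\Pr[F=0]\ge1/2$, the mean is at most $\ell^2$. Hence $\Pr[F\ge\ell^3]\le e^{-\ell^2}$.

A sample from $\nu^\ell$ can be obtained by choosing $\ell$ distinct random positions in a sample from $\nu^L$. If the longer sample has $F<\ell^3$, its deleted positions form a fraction at most $1/\ell$ of the total. So, for large $\ell$,

$$\nu^\ell\big(F\ge\varepsilon_0\ell\big)\le e^{-\ell^2}+2^\ell\ell^{-\varepsilon_0\ell}\le\ell^{-\varepsilon_0\ell/2}. \tag{6}$$

**Step 3: the embedding.** Let $V_1,V_2,V_3$ be the vertex classes of $G$. Let $N(v)$ be the set of other vertices that share an edge with $v$. Draw $(A,B)$ from the law of the first two coordinates of $\nu$. Then define a random map $\pi$ from the vertices to $[q]$ in three stages, using fresh randomness at each vertex.

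1. For $z\in V_3$, draw $\pi(z)$ from the law of the third coordinate of $\nu$, given $(A,B)$.
2. For $v\in V_2$, draw $\pi(v)$ from the conditional law of $B$, given $A$ and the values of $\pi$ on $N(v)\cap V_3$.
3. For $u\in V_1$, draw $\pi(u)$ from the conditional law of $A$, given the values of $\pi$ on $N(u)$.

Each conditional law is determined by the joint law of $O(\Delta^2)$ variables, so it can be computed from $\nu$ in time polynomial in $q$. For an edge $(u,v,z)$, the second stage gives $(A,\pi(v),\pi(z))$ the law $\nu$. The third stage then gives $(\pi(u),\pi(v),\pi(z))$ the law $\nu$.

We bound $\operatorname{def}(\pi)$ by the chain rule, counting in units of $6D\ge\operatorname{def}(\nu)$.

- The pair $(A,B)$ contributes at most one unit, and so does each $z\in V_3$.
- A vertex $v\in V_2$ contributes at most $\operatorname{def}(A,B,\pi|_{N(v)\cap V_3})$, which is at most $\Delta+1$ units.
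- A vertex $u\in V_1$ contributes at most $\operatorname{def}(A,B,\pi|_U)$, where $U\supseteq N(u)$ consists of $N(u)\cap V_2$ and the neighbours of these vertices in $V_3$. By the previous two bounds, this is at most $1+\Delta^2+\Delta(\Delta+1)\le4\Delta^2$ units.

In total,

$$\operatorname{def}(\pi)\le8\Delta^2\ell\cdot6D=\tfrac15\varepsilon_0\ell\ln\ell. \tag{7}$$

**Step 4: the output.** Let $H$ consist of all $e\in[q]^k$ whose projection is the image under $\pi$ of an edge of $G$. The members of a matching in $H$ have projections that differ in every coordinate, so they come from disjoint edges of $G$. This proves (ii), for every map $\pi$.

Suppose $G$ has a perfect matching, and let $P$ be the law of the sequence of images of its $\ell$ edges. Each entry has law $\nu$, and the sequence determines $\pi$. Hence

$$\mathrm{KL}(P\,\|\,\nu^\ell)=\ell\operatorname{Ent}(\nu)-\operatorname{Ent}(\pi)\le\operatorname{def}(\pi).$$

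Every event $\mathcal E$ satisfies $P(\mathcal E)\ln(1/\nu^\ell(\mathcal E))\le\mathrm{KL}(P\|\nu^\ell)+\ln2$. With (6) and (7), this gives

$$P\big(F\ge\varepsilon_0\ell\big)\le\tfrac25+o(1).$$

Outside this event, more than $(1-\varepsilon_0)\ell$ of the images form a good sequence. The corresponding elements of $[q]^k$ lie in $H$ and form a member of $\mathcal R$. Sampling with finitely many random bits changes the probabilities negligibly, so (i) follows. □
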